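# Generic Identification of Seller Risk Aversion in Auctions with Entry, Affiliation and Interdependent Values

Claude

*Autonomous unpublished manuscript*

## Abstract

A low reserve price may come from a risk-averse seller. It may also come from a risk-neutral seller who faces endogenous entry, affiliation, or risk-averse bidders with interdependent values. This paper shows that, under smoothness conditions, the first explanation can generically be separated from the others. Sellers share a utility function of unknown form. Their values are unobserved, are independent of a continuous instrument, and reach bidders only through the reserve. Suppose the instrument shifts only the entry probabilities of finitely many bidder classes, and a sole entrant who buys pays the reserve. Then, for almost every entry function and all post-entry behavior, the seller's Arrow–Pratt function is identified wherever the instrument moves the distribution of reserves. Exceptions exist: we construct entry costs under which a CARA seller and a risk-neutral seller always post the same reserve. For ascending auctions in which the instrument may also shift valuations, we prove identification on a residual set of smooth environments.

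## 1 Introduction

Why do sellers post reserve prices below the level prescribed by Myerson (1981)? The answer matters for auction design. If sellers are risk averse, a low reserve gives up revenue in exchange for insurance. If they are responding to costly entry (Levin and Smith, 1994), to affiliation (Levin and Smith, 1996), or to risk-averse bidders with interdependent values (Hu, Matthews and Zou, 2019), a low reserve may already maximize revenue.

Gimenes, Qi and Srisuma (2026, GQS hereafter) gave the first identification result for seller risk aversion. They assume a one-parameter utility family, an observed seller value, and independent private values (IPV) with exogenous participation. The last assumption rules out the three competing explanations, and GQS leave the comparison with them as an open problem. Their argument does not extend to it, because it relies on the reserve falling with risk aversion. With entry, risk aversion can raise the reserve (Moreno and Wooders, 2017).

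This paper separates seller risk aversion from the competing explanations. The utility function is nonparametric and the seller's value is unobserved. The data are the reserve, whether the object sold, the price if it did, and a scalar instrument whose support may be an arbitrarily short interval. Besides smoothness, we maintain that sellers have a common utility function, and that their values are independent of the instrument and reach bidders only through the reserve.

Our main results concern an instrument that shifts entry costs. Potential bidders fall into finitely many classes, post-entry play does not depend on the instrument, and a sole entrant who buys pays the reserve. Post-entry play is otherwise unrestricted, so the three competing mechanisms may operate together. Theorem 1 gives a formula for the utility function under a rank condition. Theorem 2 shows that the rank condition holds for almost every entry function, around every price at which the instrument moves the distribution of reserves. "Almost every" refers to Lebesgue measure on polynomial perturbations of an explicit degree. A single null set serves all utility functions, all distributions of seller values and all models of post-entry play.

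The null set cannot be removed. For any coefficient of absolute risk aversion, Theorem 3 constructs entry costs in a two-bidder IPV auction under which a CARA seller and a risk-neutral seller post the same reserve at every value and in every market. Even observing the seller's value would not distinguish them.

Theorem 4 treats ascending auctions in which the instrument may also affect valuations. It proves identification on a residual subset of any smooth family of environments in which demand at the reserve can be perturbed. One such family has correlated private values, risk-averse bidders and selective entry on continuous signals, with the marginal value distribution as the generic object.

A review of related work closes this introduction. Section 2 sets out the model. Section 3 studies entry-cost instruments, Section 4 gives the exceptional case, and Section 5 treats general instruments. Section 6 concludes. All proofs are in the Appendix.

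### Background Literature

Hu, Matthews and Zou (2010) study reserve pricing by risk-averse sellers, and Davis, Katok and Kwasnica (2011) fit models of it to laboratory data. To our knowledge, no earlier work identifies seller risk aversion outside the IPV model with exogenous participation.

Our starting point, Proposition 1, combines two known ideas. The first is that a risk-neutral seller's value equals the slope of expected revenue with respect to the sale probability (Bulow and Roberts, 1989). Larsen and Zhang (2018) use this slope to recover values without specifying the trading game. The second is to match quantiles across values of an instrument, as Guerre, Perrigne and Vuong (2009) do for the utility of bidders. Their first-order condition involves utility at a single payoff. Ours involves utility at every price whose probability responds to the reserve, including prices that no seller posts, so it requires a different uniqueness argument.

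Entry-cost instruments are used to identify bidder primitives by Gentry and Li (2014) and Chen, Gentry, Li and Lu (2020). Aradillas-López, Gandhi and Quint (2013) study correlated values in ascending auctions. Ekeland, Heckman and Nesheim (2004) established generic identification of hedonic models, where a tractable special case is likewise unidentified. Our use of polynomial perturbations follows the notion of prevalence of Hunt, Sauer and Yorke (1992).

## 2 Model and identification

A seller with private value $W$ observes a market variable $Z$ and posts a reserve price $R$. Let $D$ indicate a sale and let $B$ be the price paid. The econometrician knows the distribution of $(Z,R,D,DB)$. Any other covariates are held fixed.

The variable $Z$ takes values in an open interval $\mathcal Z$ and has full support there. The feasible reserves include an open interval $\mathcal P$, and we put $\Omega=\mathcal P\times\mathcal Z$. Fix an open half-line, or $\mathbb R$, that contains the closure of $\mathcal P$ and all prices and seller values. Let $\mathcal U$ be the set of twice continuously differentiable functions on it with $U'>0$ and $U''\le0$. "Smooth" means infinitely differentiable.

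### 2.1 Bidders' behavior

Bidders matter to the seller only through the distribution of $(D,DB)$ that results from reserve $r$ in market $z$. We call this family of distributions the *bidder side*. Writing $E_{r,z}$ for the corresponding expectation, define

$$p(r,z)=E_{r,z}[D],\qquad M_U(r,z)=E_{r,z}[D\,U(B)].$$

**Assumption M1.**

*(i) Given the reserve and the market, the distribution of $(D,DB)$ does not depend on the seller's value;*

*(ii) For every $U\in\mathcal U$, the functions $p$, $M_U$, $\partial_rp$ and $\partial_rM_U$ exist and are continuous on $\Omega$, and $\partial_rp<0$.*

M1(i) lets bidders draw inferences from the reserve. It excludes unobserved quality that moves both $W$ and the bidders' signals. M1(ii) says that demand is differentiable and slopes down.

### 2.2 Seller's behavior

The seller's expected utility is

$$\Pi(r,z,w)=M_U(r,z)+U(w)\{1-p(r,z)\}.$$

Let $H(r|z)$ be the conditional CDF of $R$ given $Z=z$, and let $\mathcal O=\{(r,z)\in\Omega:0<H(r|z)<1\}$.

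**Assumption M2.**

*(i) All sellers have the same $U\in\mathcal U$. Almost surely, $R$ maximizes $\Pi(\cdot,Z,W)$ and lies in $\mathcal P$;*

*(ii) $W$ is independent of $Z$ and has a continuous CDF;*

*(iii) $H$ is continuous on $\Omega$ and strictly increasing in $r$ on $\mathcal O$.*

M2(ii) is the exclusion restriction. M2(iii) concerns observables only. The seller's first-order condition is $\Phi_U(R,Z)=U(W)$, where

$$\Phi_U(r,z)=\frac{\partial_rM_U(r,z)}{\partial_rp(r,z)}.$$

In the model of GQS, with value CDF $F$ and density $f$, this reduces to $\Phi_U=U-U'(1-F)/f$.

A *structure* consists of a bidder side, a utility function and a distribution of $W$ that satisfy M1 and M2. Two structures are *equivalent* if they generate the same distribution of observables.

**Proposition 1.** Suppose Assumptions M1 and M2 hold. Then:

(i) The quantile function $g$ of $U(W)$ is continuous and strictly increasing on $(0,1)$, and

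$$\Phi_U(r,z)=g(H(r|z))\quad\text{on }\mathcal O;\tag{1}$$

(ii) If an equivalent structure has utility $\tilde U$ and corresponding quantile function $\tilde g$, then $\Phi_{\tilde U}=\tilde g(H)$ on $\mathcal O$, where $\Phi_{\tilde U}$ is computed from the true bidder side. Hence $\Phi_{\tilde U}=\chi(\Phi_U)$ on $\mathcal O$, with $\chi=\tilde g\circ g^{-1}$.

We say that *risk aversion is identified* on a set if every equivalent structure has $-\tilde U''/\tilde U'=-U''/U'$ there. The competing structure may use any model of bidders that satisfies M1. Our target is the open set

$$\mathcal R=\{r\in\mathcal P: H(r|\cdot)\text{ is not constant on }\mathcal Z\}.$$

If risk aversion is identified on $\mathcal R$ and $U''<0$ somewhere in $\mathcal R$, then no structure with a risk-neutral seller reproduces the data.

A *window* consists of an open interval $\mathcal P_0\subseteq\mathcal P$, a nondegenerate compact interval of ranks $\mathcal A\subset(0,1)$, and a continuous map $\zeta:\mathcal P_0\times\mathcal A\to\mathcal Z$ with $H(r|\zeta(r,\alpha))=\alpha$. Thus $\zeta(r,\alpha)$ is a market in which the seller of rank $\alpha$ posts $r$.

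**Lemma 1.** Suppose Assumptions M1 and M2 hold, and $\partial_z\Phi_U$ exists and is continuous on $\Omega$. For each $r_0\in\mathcal R$ there is a point $(r_0,z_0)\in\mathcal O$ at which $\partial_z\Phi_U\neq0$. Every such point lies in an open rectangle $\mathcal P_0\times\mathcal Z_0\subseteq\mathcal O$ on which $\partial_z\Phi_U\ne0$, and which carries a window with $\zeta\in\mathcal Z_0$ and $H(r_0|z_0)\in\mathcal A$.

## 3 Entry-cost instruments

In this section $Z$ affects who enters, but not what entrants do.

### 3.1 Assumptions on entry

**Assumption E.**

*(i) Each of $I$ potential bidders belongs to one of $C$ classes. The joint distribution of the classes does not depend on $(r,z)$. Given the classes, bidders enter independently, those of class $c$ with probability $q_c(r,z)$. The entry function $q=(q_1,\dots,q_C)$ is smooth on $\Omega$;*

*(ii) Given the classes and the set of entrants, the distribution of $(D,DB)$ does not depend on $z$. The corresponding conditional means of $D$ and $DU(B)$ are continuously differentiable in $r\in\mathcal P$ for every $U\in\mathcal U$;*

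*(iii) There is no sale without an entrant, and a sole entrant who buys pays $r$. Class 1 occurs with positive probability, and a sole entrant of class 1 buys with positive probability at each $r\in\mathcal P$.*

Assumption E accommodates two leading cases. In the first, $C=1$ and bidders draw private entry costs, as in Moreno and Wooders (2011). Entrants see how many rivals have entered, and sunk costs do not affect bids. Values may then be affiliated or interdependent, bidders may be risk averse, and the format may be ascending, second-price or first-price.

In the second case, the auction is ascending and values are private, so entrants need not observe their rivals. The classes may then be pre-entry signals that are correlated with values, which gives selective entry.

Let $\mathbf m(q)$ list the $J=\binom{I+C}{C}-1$ monomials in $q$ of degrees $1$ to $I$, beginning with $q_1$. Summing over classes and sets of entrants gives

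$$M_U(r,z)=\mathbf m(q(r,z))^\top\beta_U(r),\qquad p(r,z)=\mathbf m(q(r,z))^\top\gamma(r)$$

for continuously differentiable $\beta_U$ and $\gamma$. Only a sole entrant of class 1 contributes to the coefficient of $q_1$. Therefore $\gamma_1>0$ and $\beta_{U,1}=U\gamma_1$.

For $q,y\in\mathbb R^C$, define the $2J$-vectors

$$X(q,y)=\begin{pmatrix}\sum_cy_c\,\partial_{q_c}\mathbf m(q)\\ \mathbf m(q)\end{pmatrix},\qquad \mu_U=\begin{pmatrix}\beta_U\\ \beta_U'\end{pmatrix},\qquad \nu=\begin{pmatrix}\gamma\\ \gamma'\end{pmatrix}.$$

Put $v_r(z)=(q(r,z),\partial_rq(r,z))$. Then

$$\Phi_U(r,z)=\frac{X(v_r(z))^\top\mu_U(r)}{X(v_r(z))^\top\nu(r)},\tag{2}$$

and the identity $\beta_{U,1}=U\gamma_1$ gives

$$\mu_{U,1}=U\nu_1,\qquad \mu_{U,J+1}\nu_1-\mu_{U,1}\nu_{J+1}=U'\nu_1^2>0.\tag{3}$$

At a given reserve, post-entry play and the utility of higher prices thus enter only through finitely many coefficients.

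### 3.2 Identification under a rank condition

Fix a window. For $r\in\mathcal P_0$ and $\alpha\in\mathcal A$, let

$$x_r(\alpha)=\frac{X(v_r(z))}{\partial_rp(r,z)}\quad\text{at }z=\zeta(r,\alpha).$$

Let $\mathcal V_r$ be the space of functions on $\mathcal A$ spanned by the components of $x_r$. Let $\tilde x_r$ be the residual from the $L^2(\mathcal A)$ projection of the first component on the others.

**Assumption R.**

*(i) $\dim(\mathcal V_s\cap\mathcal V_t)=2$ for some $s,t\in\mathcal P_0$;*

*(ii) $\tilde x_r\not\equiv0$ for $r$ in a dense subset of $\mathcal P_0$.*

The sellers who post $s$ in some markets post $t$ in others. By (1) and (2), the utility of their value, as a function of rank, lies in both $\mathcal V_s$ and $\mathcal V_t$. So do the constants. R(i) says that these functions span the intersection. R(ii) isolates the contribution of a sole entrant.

**Theorem 1.** Suppose Assumptions M1, M2 and E hold, and Assumption R holds on a window. Then risk aversion is identified on $\mathcal P_0$. Moreover, for any nonconstant $h\in\mathcal V_s\cap\mathcal V_t$ there are constants $c_0$ and $c_1\neq0$ such that

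$$c_0+c_1U(r)=\frac{\int_{\mathcal A}\tilde x_r(\alpha)h(\alpha)\,d\alpha}{\int_{\mathcal A}\tilde x_r(\alpha)\,d\alpha}\quad\text{whenever }\tilde x_r\not\equiv0.\tag{4}$$

The identification statement does not require entry to be observed. If entrants are counted by class, each $q_c$ is known on $\mathcal O$ up to a constant factor, which affects neither $\mathcal V_r$ nor (4). With $I$ known, Assumption R is then a condition on observables, and (4) recovers utility without data on bids or prices.

### 3.3 Genericity of the rank condition

Set

$$d=\max\left\{12J+1,\ \binom{2I+2C}{2C}\right\}.$$

Let $\mathcal T$ be the finite-dimensional space of $\mathbb R^C$-valued polynomials of degree at most $3$ in $r$ and at most $d-1$ in $z$.

**Theorem 2.** For every smooth $q^0:\Omega\to\mathbb R^C$ there is a Lebesgue-null set $\mathcal N\subset\mathcal T$ with the following property. Suppose a structure satisfies Assumptions M1, M2 and E with $q=q^0+\tau$ and $\tau\in\mathcal T\setminus\mathcal N$. Then every price in $\mathcal R$ lies in a window that satisfies Assumption R. Consequently, risk aversion is identified on $\mathcal R$.

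The set $\mathcal N$ is chosen before the utility function, the distribution of $W$ and the post-entry model. This is possible because, at two given reserves, a failure of R(i) is described by only $12J$ numbers, while it places $d>12J$ independent restrictions on the entry function.

Perturbing $q$ amounts to perturbing entry costs. To see this, let $C=1$, let $\pi(r,q)$ be the gain from entering, and let entry costs have CDF $G(\cdot|z)$. Equilibrium requires

$$q=G(\pi(r,q)\,|\,z).\tag{5}$$

Suppose $\partial_r\pi<0$, $\partial_q\pi\le0$ and $G$ has a positive density. Then $q(r,z)$ and $\pi(r,q(r,z))$ both have negative derivatives in $r$. On compact sets this remains true for $q+\tau$ when $\tau$ is small, and (5) then defines a cost distribution that generates $q+\tau$.

If all bidders have the same entry cost, or entry is fixed, $q$ cannot be varied in this way. Section 5 covers those cases for private values.

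## 4 Entry that conceals risk aversion

A higher reserve makes the object more likely to go unsold, which a risk-averse seller dislikes. By deterring entry it also gives up unusually high prices, which she minds less than a risk-neutral seller does. The two effects can cancel exactly.

**Theorem 3.** Consider an ascending auction with reserve $r\ge0$ and two risk-neutral potential bidders. They draw private entry costs independently from $G(\cdot|z)$ and, on entering, learn independent standard exponential values. For every $\theta>0$ there are $\bar\rho>0$ and continuous CDFs $G(\cdot|z)$, $z\in(0,\bar\rho)$, such that:

(i) The symmetric entry equilibrium is unique. In it, for every $w$ and $z$, the utility functions

$$U(t)=c_1t-c_2e^{-\theta t},\qquad c_1,c_2\ge0,\quad c_1+c_2>0,$$

all have the same set of optimal reserves;

(ii) For suitable $\mathcal P$, $\mathcal Z$ and distribution of $W$, Assumptions M1, M2 and E hold and $\mathcal R$ is nonempty.

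Identification fails here even if the econometrician observes $W$, knows the bidder side, and knows that utility is CARA or linear. A relevant instrument is therefore not sufficient, and "almost every" in Theorem 2 cannot be replaced by "every".

## 5 General instruments

We now drop Assumption E, so $Z$ may shift valuations as well as entry.

### 5.1 Assumptions on the bidder side

Let $\Omega$ be bounded, with closure $K$, and write $\mathcal P=(\underline r,\bar r)$. In an ascending auction, let $S(t|r,z)$ be the probability of a sale at a price above $t$. Then $M_U=pU(r)+\int_r^\infty U'(t)S(t|r,z)\,dt$. Differentiating, when this is permitted, gives

$$\Phi_U(r,z)=U(r)-\frac{a(r,z)U'(r)-\int\kappa(t|r,z)U'(t)\,dt}{b(r,z)}.\tag{6}$$

Here $a$ is the probability of a sale at the reserve, $b=-\partial_rp$, and $\kappa=-\partial_rS\cdot\mathbf 1[t>r]$. The kernel $\kappa$ vanishes in the model of GQS.

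Let $C_K^k$ be the space of $C^k$ functions on $\mathbb R^2$ that vanish outside $K$. We give $C^\infty_K$ the topology of uniform convergence of every derivative. Consider a family of bidder sides indexed by $\psi\in\Psi$, where $\Psi$ is an open neighborhood of zero in $C_K^2$.

**Assumption G.** *Each member of the family satisfies M1 and (6), with $b=b_0+b_1\partial_r\psi$ and $b_1\neq0$ everywhere. The map $Y^\psi=(a,b_0,b_1,\kappa)$, with values in $\mathbb R^3\times L^1[\underline r,\infty)$, satisfies:*

*(i) $Y^\psi(r,z)$ and $\partial_zY^\psi(r,z)$ are continuous in $(\psi,r,z)\in\Psi\times\Omega$;*

*(ii) If $\psi\in C^k_K$ with $k\ge2$, then $z\mapsto Y^\psi(r,z)$ is $C^k$ for each $r$.*

Assumption G says that the slope of $\psi$ enters the slope of demand directly, while everything else is as regular as $\psi$ itself. We give two examples.

*Example 1 (an occasional lone buyer).* Take any bidder side that satisfies M1 and (6). Suppose $(a,b,\kappa)$ is smooth in $z$, and is continuous on $\Omega$ together with its first $z$-derivative. With a fixed probability $\varepsilon\in(0,1)$, let the auction instead be attended by a single buyer. She buys at the reserve with probability $Q(r,z)+\psi(r,z)$, where $Q$ is smooth with $0<Q<1$ and $\partial_rQ<0$ on $K$.

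*Example 2 (correlated private values and selective entry).* Values have marginal CDF $F(t|z)=F^0(t|z)+\psi(t,z)$. The joint distribution of value ranks and entry signals is fixed. Bidders follow a symmetric cutoff rule, entering with probability $q$.

Let $P_1(\alpha,q)$ and $P_2(\alpha,q)$ be the probabilities that at least one entrant, and at least two entrants, have rank above $\alpha$. Let $P_3(\alpha,\alpha',q)$ be the probability that a marginal entrant has rank above $\alpha$ while no other entrant has rank above $\alpha'$. The cutoff solves $\pi(r,q,z)=c(q,z)$, where $\pi$ is the marginal entrant's expected utility and $c$ is her entry cost in utility units. We assume the following.

- The $P_j$ are smooth for ranks in $[0,1]$ and $q\in(0,1)$, and $\partial_\alpha P_1<0$ for $\alpha\in(0,1)$.
- Bidder utility $u$ is increasing, concave and $C^2$ on $[0,\infty)$, with $u(0)=0$.
- On $K$, $F^0$ is smooth, lies in $(0,1)$ and has positive density. For $t\ge\underline r$ and $z$ in the closure of $\mathcal Z$, each $\partial_z^j(1-F^0)$, $j\geq0$, is continuous and is dominated by a bounded integrable function of $t$.
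- At $\psi=0$, the cutoff $q(r,z)\in(0,1)$ is continuous on $K$ and $c$ is smooth near its graph. On that graph, $\partial_q\pi\ne\partial_qc$ and $b>0$. For small $\psi$, bidders play the nearby solution.

Example 2 includes the common entry cost of Levin and Smith (1994). We also allow the variant in which $q$ is a fixed number in $(0,1]$ and there is no entry condition.

**Proposition 2.** Examples 1 and 2 satisfy Assumption G when $\Psi$ is small enough.

### 5.2 Identification results

A set is *residual* if it contains a countable intersection of open dense sets. By Baire's theorem, a residual subset of an open set in $C_K^\infty$ is dense in it.

**Theorem 4.** Suppose Assumption G holds. Let $\mathcal K\subset\Psi$ be a compact subset of $C_K^\infty$, and let $\Psi_{\mathcal K}=\{\psi\in C_K^\infty:\mathcal K+\psi\subset\Psi\}$. For all $\psi$ in a residual subset of $\Psi_{\mathcal K}$, risk aversion is identified on $\mathcal R$ in every structure that satisfies Assumption M2 and has its bidder side in $\mathcal K+\psi$.

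With $\mathcal K=\{0\}$ in Example 2, a generic value distribution identifies the risk aversion of every seller on $\mathcal R$. Taking $\mathcal K$ larger shows that one arbitrarily small perturbation removes all exceptional members from a compact parametric family.

Theorems 2 and 4 also measure how much of a low reserve is due to risk aversion. Let $\Phi_{\mathrm{id}}$ denote $\Phi_U$ for $U(t)=t$, which is observable marginal revenue.

**Corollary 1.** Consider a structure covered by the conclusion of Theorem 2 or Theorem 4. Let $(r,z)\in\mathcal O$, and suppose $H(r|\cdot)$ is not constant on any neighborhood of $z$. Suppose the value $w$ of the seller who posts $r$ in market $z$ lies in the same connected component of $\mathcal R$ as $r$. Then $w$ is identified, and so are both terms of

$$r-w=\{r-\Phi_{\mathrm{id}}(r,z)\}-\{w-\Phi_{\mathrm{id}}(r,z)\}.$$

The first term is the markup that the risk-neutral first-order condition implies at $r$, given how bidders actually behave. It includes any effects of entry, affiliation and interdependence. The second term is zero for a risk-neutral seller and measures the effect of risk aversion.

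## 6 Conclusion

Endogenous entry can conceal seller risk aversion completely, but only in exceptional environments. Under Assumptions M1 and M2, together with either E or G, a continuous instrument generically identifies the Arrow–Pratt function at the prices where it moves the distribution of reserves. Neither the seller's value nor the information structure of the bidders needs to be known.

These are identification results, and we have not developed an estimation theory. Formula (4) suggests an estimator, whereas the proof of Theorem 4 is not constructive and gives no rate. We make no claim about utility outside $\mathcal R$. Unobserved differences in risk attitude, and unobserved quality that moves both seller and bidder values, remain open.

## Appendix

Appendix A proves the results of Section 2. Appendices B, C and D prove those of Sections 3, 4 and 5.

### A. The seller's first-order condition

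**Proof of Proposition 1.**

For (i), fix $z$ such that, given $Z=z$, $W$ has its marginal distribution, $R$ has CDF $H(\cdot|z)$, and $R$ is almost surely optimal and in $\mathcal P$. Such $z$ have probability one, so they are dense in $\mathcal Z$.

Let $r<r'$ in $\mathcal P$ be optimal for $w$ and $w'$. Adding the two optimality inequalities gives

$$\{U(w')-U(w)\}\{p(r,z)-p(r',z)\}\ge0.$$

Since $p$ is strictly decreasing in $r$, the first-order conditions imply $\Phi_U(r,z)\le\Phi_U(r',z)$. By M2(iii), optimal reserves are dense in the interval $\{r:(r,z)\in\mathcal O\}$. Hence $\Phi_U(\cdot,z)$ is nondecreasing on that interval.

The map $\alpha\mapsto\Phi_U(H^{-1}(\alpha|z),z)$ is therefore continuous and nondecreasing on $(0,1)$. Its value at the uniform variable $H(R|z)$ is $U(W)$, so it equals $g$. It is strictly increasing because $W$ has no atoms. This proves (1) for a dense set of $z$, and continuity extends it to $\mathcal O$.

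For (ii), M1(i) shows that $p$ and $M_{\tilde U}$ are the regressions of $D$ and $D\tilde U(B)$ on $(R,Z)$. Every nonempty open subset of $\mathcal O$ has positive probability. These continuous functions, and hence $\Phi_{\tilde U}$, thus coincide on $\mathcal O$ for the two bidder sides. Now apply (i) to the second structure. ∎

**Proof of Lemma 1.**

The function $H(r_0|\cdot)$ is continuous and nonconstant. There is thus an interval on which it is nonconstant and takes values in $(0,1)$. By (1), $\Phi_U(r_0,\cdot)$ is nonconstant there, which gives $z_0$.

Given such a point, take an open rectangle $\mathcal P_0\times\mathcal Z_0\subseteq\mathcal O$ around it on which $\partial_z\Phi_U\ne0$. Pick $z_-<z_0<z_+$ in $\mathcal Z_0$. Shrink $\mathcal P_0$ and choose a small $\mathcal A$ around $H(r_0|z_0)$, so that $g(\mathcal A)$ lies strictly between $\Phi_U(r,z_-)$ and $\Phi_U(r,z_+)$ for all $r\in\mathcal P_0$.

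The equation $\Phi_U(r,z)=g(\alpha)$ then has a unique solution $\zeta(r,\alpha)\in\mathcal Z_0$. It is continuous because $\Phi_U$ is continuous and strictly monotone in $z$. By (1), $H(r|\zeta(r,\alpha))=\alpha$. ∎

### B. Entry-cost instruments

#### B.1 Additional Lemmas

Throughout B.1, $q=q^0+\tau$, and "almost every" refers to $\tau\in\mathcal T$.

**Lemma B.1.** Fix $r\in\mathcal P$. For almost every $\tau$, no nonzero polynomial on $\mathbb R^{2C}$ of degree at most $2I$ vanishes at $v_r(z)$ for all $z$ in a nondegenerate interval.

**Proof of Lemma B.1.**

There are $n=\binom{2I+2C}{2C}\le d$ monomials of degree at most $2I$. They are linearly independent, so the determinant of their values at $n$ points is a nonzero polynomial in those points.

For distinct rationals $z_1,\dots,z_n\in\mathcal Z$, Lagrange interpolation shows that the affine map $\tau\mapsto(v_r(z_1),\dots,v_r(z_n))$ is onto $\mathbb R^{2Cn}$. The determinant is therefore nonzero for almost every $\tau$. There are countably many rational tuples, and every nondegenerate interval contains one. ∎

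For $\vartheta=(\mu,\xi,\nu,\mu^*,\xi^*,\nu^*)\in\mathbb R^{12J}$ and $v=(q,y)$, put

$$\varphi(v)=\frac{X(v)^\top\mu}{X(v)^\top\nu},\qquad f(v)=\frac{X(v)^\top\xi}{X(v)^\top\nu}.$$

Define $\varphi^*$ and $f^*$ in the same way from the starred vectors.

**Lemma B.2.** Fix $s\neq t$ in $\mathcal P$. For almost every $\tau$, the following holds for all $\vartheta$ with $\mu_{J+1}\nu_1\ne\mu_1\nu_{J+1}$. Suppose $\varphi\circ v_s$ and $\varphi^*\circ v_t$ are defined and have nonzero derivatives on open intervals $\mathcal Z_s$ and $\mathcal Z_t$, with a common range $\mathcal J$. If $\chi:\mathcal J\to\mathbb R$ satisfies

$$f\circ v_s=\chi(\varphi\circ v_s)\ \text{ on }\mathcal Z_s,\qquad f^*\circ v_t=\chi(\varphi^*\circ v_t)\ \text{ on }\mathcal Z_t,$$

then $\chi$ is affine.

**Proof of Lemma B.2.**

*Step 1: the null set.* Let $\mathcal Z_*\subset\mathcal Z$ be a nondegenerate compact interval with rational endpoints. Consider the open set of $(\vartheta,\tau)$ for which $\varphi^*\circ v_t$ is defined and has nonzero derivative on $\mathcal Z_*$. On the interior of its range over $\mathcal Z_*$, define

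$$\chi_{\vartheta,\tau}=(f^*\circ v_t)\circ(\varphi^*\circ v_t)^{-1}.$$

By the implicit function theorem, this function is jointly smooth in $(\vartheta,\tau)$ and its argument. It depends on $\tau$ only through $v_t(\cdot)$. Wherever they are defined, let

$$\Theta^j(v;\vartheta,\tau)=\partial_{y_1}^j\{f(v)-\chi_{\vartheta,\tau}(\varphi(v))\},\qquad j=0,1,2.$$

Choose distinct rationals $z_1,\dots,z_d\in\mathcal Z$ and indices $j_1,\dots,j_d\in\{0,1\}$. Let $\mathcal M$ be the set of $(\vartheta,\tau)$ such that, for all $i$,

$$\Theta^{j_i}(v_s(z_i);\vartheta,\tau)=0,\qquad\Theta^{j_i+1}(v_s(z_i);\vartheta,\tau)\ne0.\tag{7}$$

Let $\ell_i$ be the Lagrange polynomials for $z_1,\dots,z_d$. Add a multiple of $(r-s)(r-t)^2\ell_i(z)$ to the first component of $\tau$. This changes the $y_1$-coordinate of $v_s(z_i)$. It leaves unchanged the other coordinates, the points $v_s(z_l)$ for $l\neq i$, and the function $v_t(\cdot)$.

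In these $d$ directions, the Jacobian of the $d$ equalities in (7) is diagonal and nonsingular. So $\mathcal M$ is empty or a smooth manifold of dimension $12J+\dim\mathcal T-d$, which is less than $\dim\mathcal T$. Its projection on $\mathcal T$ is therefore null. We discard the countably many such projections, together with the null set of Lemma B.1 for $r=s$.

*Step 2: a nonaffine $\chi$ implies (7).* Suppose the hypotheses hold for a remaining $\tau$ and $\chi$ is not affine. The equation at $t$ shows that $\chi$ is smooth. Choose $\mathcal Z_*\subset\mathcal Z_t$ so that $\chi''\ne0$ on $\varphi^*(v_t(\mathcal Z_*))$. On the interior of this range, $\chi=\chi_{\vartheta,\tau}$. Hence there is an open subinterval of $\mathcal Z_s$ on which $\Theta^0(v_s(z))=0$ and $\chi''(\varphi(v_s(z)))\neq0$.

The numerator of $\partial_{y_1}\varphi$ is the polynomial

$$(\partial_{y_1}X^\top\mu)(X^\top\nu)-(\partial_{y_1}X^\top\nu)(X^\top\mu).$$

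Its degree is at most $2I$, and its coefficient on $q_1$ is $\mu_1\nu_{J+1}-\nu_1\mu_{J+1}\ne0$. By Lemma B.1, we can pass to a smaller interval on which $\partial_{y_1}\varphi(v_s(z))\ne0$.

Fix $z$ in that interval and vary $y_1$ alone. Then $X^\top\mu$, $X^\top\xi$ and $X^\top\nu$ are affine functions of $y_1$. The first and third are linearly independent, so $f=k_0+k_1\varphi$ for constants $k_0$ and $k_1$. Thus

$$\Theta^1=\{k_1-\chi'(\varphi)\}\,\partial_{y_1}\varphi.$$

If $\Theta^1=0$ at $v_s(z)$, then $\Theta^2=-\chi''(\varphi)(\partial_{y_1}\varphi)^2\neq0$ there. So (7) holds at $z$ with $j=0$ or with $j=1$. Choosing $d$ rationals in the interval places $(\vartheta,\tau)$ in one of the sets $\mathcal M$, a contradiction. ∎

#### B.2 Proofs of results

**Proof of Theorem 1.**

By (1) and (2), for every $r\in\mathcal P_0$,

$$g=x_r^\top\mu_U(r)\quad\text{and}\quad1=x_r^\top\nu(r)\quad\text{on }\mathcal A.\tag{8}$$

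Multiply each identity by $\tilde x_r$ and integrate. This gives $\int\tilde x_rg=\mu_{U,1}\int\tilde x_r^2$ and $\int\tilde x_r=\nu_1\int\tilde x_r^2$. If $\tilde x_r\not\equiv0$, the latter is positive, and (3) yields

$$U(r)=\int\tilde x_rg\Big/\int\tilde x_r.\tag{9}$$

Since $g$ is nonconstant, (8) and R(i) imply that $\mathcal V_s\cap\mathcal V_t$ is spanned by $1$ and $g$. Hence $h=c_0+c_1g$ with $c_1\ne0$, and (4) follows from (9).

By Proposition 1(ii), any equivalent $(\tilde U,\tilde g)$ satisfies (8) and (9) with the same $x_r$. Thus $\tilde g$ is a nonconstant element of $\mathcal V_s\cap\mathcal V_t$. Taking $h=\tilde g$ gives $\tilde g=c_0+c_1g$ on $\mathcal A$, and $\tilde U=c_0+c_1U$ on a dense subset of $\mathcal P_0$. By continuity, the last equality holds on all of $\mathcal P_0$. ∎

**Proof of Theorem 2.**

Let $\mathcal N$ be the union of the null sets of Lemma B.1 over rational $r$, and of Lemma B.2 over rational $s\ne t$. By (2), $\partial_z\Phi_U$ is continuous, so Lemma 1 applies. We verify Assumption R on any window that it provides.

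The components of $X$ are linearly independent polynomials of degree at most $I$. Indeed, a linear combination has the form $\nabla A_1(q)^\top y+A_2(q)$, where $A_1$ and $A_2$ have no constant term. It vanishes identically only if $A_1=A_2=0$. Since $\zeta(r,\mathcal A)$ is a nondegenerate interval, Lemma B.1 shows that the components of $x_r$ are linearly independent for rational $r$. This proves R(ii).

Take rationals $s\ne t$ in $\mathcal P_0$, and let $h=x_s^\top\xi=x_t^\top\xi^*$ belong to $\mathcal V_s\cap\mathcal V_t$. Apply Lemma B.2 with

$$\vartheta=(\mu_U(s),\xi,\nu(s),\mu_U(t),\xi^*,\nu(t)),\qquad\chi=h\circ g^{-1},$$

and with $\mathcal Z_s$ and $\mathcal Z_t$ the interiors of $\zeta(s,\mathcal A)$ and $\zeta(t,\mathcal A)$. Its hypotheses follow from (1)–(3) and Lemma 1. So $h$ is affine in $g$, and R(i) follows from (8). Theorem 1 completes the proof. ∎

### C. The exceptional case

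**Proof of Theorem 3.**

*Step 1: the entry function.* Let $\Lambda_\theta(\delta)=(e^{\theta\delta}-1)/\theta$ and $\Lambda_0(\delta)=\delta$. Define

$$L(\delta)=\delta+(1+2/\theta)\{\Lambda_\theta(\delta)-\delta\}.$$

Let $\bar\delta\in(0,1)$ solve $L(\bar\delta)=1$. On $[0,\bar\delta]$, put

$$\xi(\delta)=\frac{2(L-\delta)}{1+L-2\delta},\qquad\text{so that}\qquad\frac{\xi}{1-\xi}=\frac{2(L-\delta)}{1-L}\ \text{ for }\delta<\bar\delta.\tag{10}$$

Both $L$ and $L-\delta$ have positive derivatives for $\delta>0$. Hence $\xi$ rises from $0$ to $1$, with $\xi'>0$ on $(0,\bar\delta)$. Let

$$\rho(\delta)=\int_\delta^{\bar\delta}L(t)\frac{\xi'(t)}{\xi(t)}\,dt.$$

Near zero, $L(t)=O(t)$ and $\xi$ is analytic with a double zero. So $\bar\rho=\rho(0)$ is finite. Write $\delta(\cdot)$ for the decreasing inverse of $\rho$.

For $z\in(0,\bar\rho)$, define $x(r,z)=\xi(\delta(r+z))$ if $0\le r\le\bar\rho-z$, and $x(r,z)=0$ for larger $r$. Set $q=xe^r$. Below, $\delta$ and $L$ stand for $\delta(r+z)$ and $L(\delta(r+z))$. For $r<\bar\rho-z$ we have $0<L<1$ and

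$$\partial_rx=-x/L,\qquad\partial_r\log q=1-1/L<0.$$

Thus $q$ falls strictly from $q(0,z)<1$ to zero.

*Step 2: the entry costs.* An entrant whose rival enters with probability $q$ gains

$$\pi(r,q)=\int_r^\infty e^{-t}(1-qe^{-t})\,dt=e^{-r}(1-x/2).$$

Along $q=q(r,z)$, for $r<\bar\rho-z$, (10) gives

$$\frac{d\pi}{dr}=\frac{e^{-r}}{2L}\{x(1+L)-2L\}=-\frac{e^{-r}\,\delta(1-L)}{L(1+L-2\delta)}<0.$$

We can therefore define a continuous increasing function by $G(\pi(r,q(r,z))|z)=q(r,z)$ for $0\le r\le\bar\rho-z$. Extend it by zero to the left, and to a continuous CDF on the right. Then $q(r,z)$ solves (5) for every $r\ge0$. The solution is unique because the right side of (5) is nonincreasing in $q$.

*Step 3: the seller's problem.* The sale probability is $2x-x^2$. The price exceeds $t\ge r$ with probability $x^2e^{-2(t-r)}$. If $U'(t)=e^{-\lambda t}$ with $\lambda\in\{0,\theta\}$, then

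$$\Pi=U(w)+(2x-x^2)\{U(r)-U(w)\}+\frac{x^2e^{-\lambda r}}{2+\lambda}.$$

Use $\partial_rx=-x/L$ and $U(r)-U(w)=e^{-\lambda r}\Lambda_\lambda(r-w)$. For $r<\bar\rho-z$,

$$\partial_r\Pi=\frac{2x(1-x)e^{-\lambda r}}{L}\left\{L-\frac{x}{1-x}\,\frac{1-L}{2+\lambda}-\Lambda_\lambda(r-w)\right\}.$$

By (10), the first two terms in braces equal $L-2(L-\delta)/(2+\lambda)$. By the definition of $L$, this is $\Lambda_\lambda(\delta)$ for both values of $\lambda$. Hence $\partial_r\Pi$ has the sign of

$$\delta(r+z)-r+w.\tag{11}$$

Since $\Pi$ is linear in $U$, the same holds for every utility function in the theorem. Expression (11) is strictly decreasing in $r$. Also, $\Pi$ is continuous, and is constant for $r\ge\bar\rho-z$. So (11) determines the set of maximizers, which proves (i).

For (ii), fix $w_0\in(0,\bar\rho)$. At $(w,z)=(w_0,0)$, (11) has a root in $(w_0,\bar\rho)$. Nearby, the root is smooth, strictly increasing in $w$ and strictly decreasing in $z$. For small $\eta>0$, take $\mathcal Z=(\eta,2\eta)$ and $\mathcal P=(\eta,\bar\rho-3\eta)$. Let $W$ be uniform on $[w_0-\eta,w_0+\eta]$ and independent of $Z$.

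Then $R\in\mathcal P$, and $H(r|z)$ is the CDF of $W$ evaluated at $r-\delta(r+z)$. So M2 holds and $\mathcal R\ne\emptyset$. M1 and E hold because $q$ is smooth on $\Omega$, $\partial_rx<0$, and post-entry play is an IPV auction with exponential values. ∎

### D. General instruments

**Proof of Proposition 2.**

In Example 1, mark the original bidder side with a superscript $0$. Then

$$a=(1-\varepsilon)a^0+\varepsilon(Q+\psi),\qquad\kappa=(1-\varepsilon)\kappa^0,$$

$$b_0=(1-\varepsilon)b^0-\varepsilon\,\partial_rQ,\qquad b_1=-\varepsilon.$$

Assumption G follows directly.

In Example 2, suppress $z$. For $v\geq0$, we have $u(v)=u'(0)v+\iint_{0<s<t<v}u''(t-s)\,ds\,dt$. Applying this to the marginal entrant's surplus gives

$$\pi=\int_r^\infty\left\{u'(0)P_3(F(s),F(s),q)+\int_0^\infty u''(v)P_3(F(s+v),F(s),q)\,dv\right\}ds.$$

So $-\partial_r\pi$ is the expression in braces at $s=r$. It contains $\psi$ but not $\partial_r\psi$.

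We have $\int_0^\infty|u''|\le u'(0)$. Also, $P_2$ and $P_3$ vanish when their first argument is one. When that argument is $F(t|z)$, each of their $(q,z)$-derivatives of order at most $k$ is therefore locally bounded by a constant times $\sum_{j\le k}|\partial_z^j(1-F(t|z))|$.

By dominated convergence, $\pi$, $\partial_r\pi$ and $\partial_q\pi$ are $C^k$ in $(q,z)$ when $\psi\in C^k_K$. These functions and their first $(q,z)$-derivatives are continuous in $(\psi,r,q,z)$. The same statements hold for $\partial_qP_2(F(\cdot),q)\mathbf 1[\cdot>r]$ as an $L^1$-valued map.

Since $K$ is compact and $\partial_q\pi\neq\partial_qc$, the implicit function theorem gives a unique nearby cutoff for all small $\psi$. This cutoff and $\partial_rq=-\partial_r\pi/(\partial_q\pi-\partial_qc)$ have the regularity required in G(i) and G(ii).

Finally, $p=P_1(F(r),q)$ and $S(t|r,z)=P_2(F(t),q)$ for $t\geq r$. Since $U'$ is bounded on $[\underline r,\infty)$, we may differentiate under the integral. So (6) holds with

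$$a=P_1-P_2,\qquad b_1=-\partial_\alpha P_1,\qquad b_0=b_1\partial_rF^0-\partial_qP_1\,\partial_rq,$$

all evaluated at $(F(r),q)$, and with $\kappa=-\partial_qP_2(F(t),q)\,\partial_rq\,\mathbf 1[t>r]$. For small $\psi$, both $b$ and the density remain positive on $K$. If $q$ is fixed, the same formulas hold with $\partial_rq=0$. ∎

**Proof of Theorem 4.**

Normalize $U(\underline r)=0$ and $U'(\underline r)=1$. Let $\mathcal U_n$ consist of the functions $U(r)=\int_{\underline r}^rU'$, where $U':[\underline r,\infty)\to[0,1]$ is nonincreasing and is $n$-Lipschitz on $[\underline r,\bar r]$. Every normalized utility belongs to $\mathcal U_n$ for large $n$.

For $U\in\mathcal U_n$, define $\Phi_U$ by (6). By G(i), $\Phi_U$ and $\partial_z\Phi_U$ are continuous on $\Omega$. For two such functions, put

$$\Gamma(r,z)=\{\tilde U(r)-\Phi_{\tilde U}\}\,\partial_z\Phi_U-\{U(r)-\Phi_U\}\,\partial_z\Phi_{\tilde U}.$$

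We show that, generically, equivalence forces $\Gamma=0$.

*Step 1: closed exceptional sets.* Let $\omega=(r^*,z^*)\in\Omega$ have rational coordinates. Let $n$ be such that the open disc $N$ of radius $1/n$ around $\omega$ lies in $\Omega$. Let $\mathcal B(\omega,n)$ be the set of $\psi\in\Psi$ for which some $U,\tilde U\in\mathcal U_n$ satisfy

$$\{\Phi_U(\omega_1)-\Phi_U(\omega_2)\}\{\Phi_{\tilde U}(\omega_1)-\Phi_{\tilde U}(\omega_2)\}\ge0\quad\text{for all }\omega_1,\omega_2\in N,\tag{12}$$

$$|\partial_z\Phi_U(\omega)|\ge1/n,\qquad|\Gamma(\omega)|\ge1/n.\tag{13}$$

This set is closed in $\Psi$. Indeed, let $\psi_l\to\psi\in\Psi$ in $C_K^2$, with associated $U_l$ and $\tilde U_l$. By Helly's theorem, along a subsequence $U_l'$ and $\tilde U_l'$ converge pointwise, and the limits define elements of $\mathcal U_n$. By G(i) and dominated convergence, the functions $\Phi$ and $\partial_z\Phi$ converge pointwise. So (12) and (13) pass to the limit.

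*Step 2: a singular perturbation avoids $\mathcal B(\omega,n)$.* Let $k\ge3$ be odd. Let $\sigma_k$ be $(r-r^*)\|(r,z)-\omega\|^k$ times a smooth cutoff function that equals one near $\omega$ and has compact support in $\Omega$. Then $\sigma_k\in C_K^k$, it is smooth away from $\omega$, and

$$\partial_r\sigma_k(r^*,z)=|z-z^*|^k\quad\text{near }z^*.$$

Let $\psi=\psi_0+\eta\sigma_k\in\Psi$, with $\psi_0$ smooth and $\eta\ne0$. Suppose that (12) and (13) hold for some $U$ and $\tilde U$.

Take an open rectangle in $N$ around $\omega$ on which $\partial_z\Phi_U\neq0$. Two points of it with equal $\Phi_U$ have equal $\Phi_{\tilde U}$. To see this, move one point slightly in each $z$-direction, apply (12), and pass to the limit. Thus $\Phi_{\tilde U}=\chi(\Phi_U)$ on the rectangle for some function $\chi$.

Choose $r\ne r^*$ so close to $r^*$ that $\Phi_U(r,\cdot)$ attains the value $\Phi_U(\omega)$ in the rectangle. On this line $\partial_r\psi$ is smooth, so G(ii) makes $\Phi_U(r,\cdot)$ and $\Phi_{\tilde U}(r,\cdot)$ of class $C^k$. Hence $\chi$ is $C^k$ near $\Phi_U(\omega)$.

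On the line $r=r^*$, define

$$\varphi(z,y)=U(r^*)-\frac{aU'(r^*)-\int\kappa U'}{b_0+b_1\partial_r\psi_0+\eta b_1y},$$

where $(a,b_0,b_1,\kappa)=Y^\psi(r^*,z)$. Define $\tilde\varphi$ in the same way from $\tilde U$. By G(ii), $\Theta=\tilde\varphi-\chi(\varphi)$ is $C^k$ near $(z^*,0)$. It vanishes on the curve $y=|z-z^*|^k$, where $\varphi=\Phi_U$ and $\tilde\varphi=\Phi_{\tilde U}$.

If $\partial_y\Theta(z^*,0)\neq0$, the implicit function theorem would make $|z-z^*|^k$ a $C^k$ function. This is false for odd $k$. Therefore, at $\omega$,

$$0=\partial_y\Theta=\frac{\eta b_1}{b}\left[\tilde U-\Phi_{\tilde U}-\chi'(\Phi_U)(U-\Phi_U)\right].$$

Since $\partial_z\Phi_{\tilde U}=\chi'(\Phi_U)\,\partial_z\Phi_U$, we obtain $\Gamma(\omega)=0$. This contradicts (13).

*Step 3: a residual set.* The set

$$\mathcal G(\omega,n)=\{\psi\in C_K^2:\mathcal K+\psi\subset\Psi\setminus\mathcal B(\omega,n)\}$$

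is open in $C^2_K$, by Step 1 and compactness of $\mathcal K$. Take $\psi_0\in\Psi_{\mathcal K}$ and an odd $k\ge3$. Step 2 applies to every element of $\mathcal K+\psi_0$, so $\psi_0+\eta\sigma_k\in\mathcal G(\omega,n)$ for all small $\eta\ne0$.

Mollifications of $\sigma_k$ converge to it in $C^k_K$. Hence $\mathcal G(\omega,n)$ contains smooth functions arbitrarily close to $\psi_0$ in $C^k_K$. Since $k$ can be arbitrarily large, $\mathcal G(\omega,n)\cap C_K^\infty$ is open and dense in $\Psi_{\mathcal K}$. The intersection of these sets over all $(\omega,n)$ is residual.

*Step 4: identification.* Take $\psi$ in this intersection, a structure with bidder side in $\mathcal K+\psi$, and an equivalent structure with utility $\tilde U$. By Proposition 1, $\Phi_{\tilde U}=\chi(\Phi_U)$ on $\mathcal O$ with $\chi$ increasing. So (12) holds on every disc in $\mathcal O$.

For $r_0\in\mathcal R$, take any point $(r_0,z_0)$, rectangle and window as in Lemma 1. At each rational point of the rectangle $\Gamma=0$, since otherwise (13) would hold for large $n$. By continuity, $\Gamma=0$ on the whole rectangle.

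Because $\partial_z\Phi_U\ne0$ there, $\chi$ is $C^1$ near $\varphi_0=\Phi_U(r_0,z_0)$. For each $r\in\mathcal P_0$, the window provides a $z\in\mathcal Z_0$ with $\Phi_U(r,z)=\varphi_0$. At that point, $\Gamma=0$ reads

$$\tilde U(r)=\chi(\varphi_0)+\chi'(\varphi_0)\{U(r)-\varphi_0\}.\tag{14}$$

So $\tilde U$ is an affine transformation of $U$ on $\mathcal P_0$. ∎

**Proof of Corollary 1.**

Take an equivalent structure with utility $\tilde U$, in which the seller who posts $r$ in market $z$ has value $\tilde w$. On the component of $\mathcal R$ that contains $r$, the Arrow–Pratt functions agree. So $\tilde U=c_0+c_1U$ there, with fixed constants.

At every $(r,z')\in\mathcal O$ with $\partial_z\Phi_U\ne0$, we have $\Phi_{\tilde U}=c_0+c_1\Phi_U$ with the same constants. Under Theorem 2 this follows from the last paragraph of the proof of Theorem 1, and under Theorem 4 from (14). By (1) and the hypothesis on $H$, the point $(r,z)$ is a limit of such points. Hence

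$$\tilde U(\tilde w)=c_0+c_1U(w)=\tilde U(w),$$

and $\tilde w=w$. Finally, $\Phi_{\mathrm{id}}$ is determined on $\mathcal O$ by the data. ∎
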